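# Graph-Walking Agents without Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An AgentNet agent walks on a graph and uses attention to choose its next node. The architecture also has an attention-free variant, Simplified AgentNet, whose agent only outputs four preferences: for staying, going back, explored nodes and unexplored nodes. We ask how many steps this restriction costs. The answer depends on whether the marks on explored nodes fade. If they fade at any rate, four logits suffice to identify every $r$-hop neighborhood in $4r|N^r(v)|$ steps, regardless of the degrees. This matches the bound originally proved with attention. If the marks are permanent, identifying an $n$-node graph of maximum degree $\Delta\ge\log^2 n$ takes $\Theta(n\sqrt{\Delta\log\Delta})$ steps in the worst case. The lower bound holds for every adaptive strategy. In particular, on some graphs of diameter 7, fading reduces the number of steps from $\Theta(n^{3/2}\sqrt{\log n})$ to at most $28n$.

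## 1 Introduction

Martinkus, Papp, Schesch and Wattenhofer [1] proposed to classify a graph by letting neural agents walk on it. Their main single-agent guarantee is that an agent starting at $v$ can identify its $r$-hop neighborhood $N^r(v)$ in $O(r|N^r(v)|)$ steps. The proof runs repeated depth-first searches, and each backtracking step uses attention to select the parent among all neighbors.

The same paper introduces Simplified AgentNet, which cannot select a neighbor by its embedding. Its agent can undo one step, and otherwise only weighs explored against unexplored nodes. This variant nevertheless solves all three expressiveness benchmarks of [1], whereas the uniform random walk fails on one of them. It is therefore natural to ask: **how many steps does attention save?**

Simplified AgentNet is described in two ways in [1]. In the main text, a node is either explored or unexplored. In the implementation, the mark on an explored node is multiplied by $0.9$ in every step. We show that this detail changes the answer by a polynomial factor. For a connected graph with $n$ nodes and maximum degree $\Delta$, lying within distance $r$ of the start, the picture is as follows.

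| Transition rule | Steps to visit every node | Source |
|---|---|---|
| Uniform random walk | $\Theta(n^3)$ in the worst case | [5] |
| Four logits, permanent marks | $\Theta(n\sqrt{\Delta\log\Delta})$ for $\Delta\ge\log^2 n$ | Theorems 5 and 6 |
| Four logits, fading marks | at most $4rn$ | Lemma 2 |
| Attention | at most $2n$ | [1] |

Fading helps because it reveals the order in which nodes were last visited. We design a walk that stores a spanning tree in this order, and that restores the order each time it traverses the tree. With permanent marks, an agent must either pay for backtracking or leave nodes unfinished and find them again by sampling. We determine the optimal balance between these two costs.

## 2 Related work

### 2.1 Walks in graph neural networks

Kim et al. [2] prove that networks reading a random walk are universal once the walk is long enough. They use the minimum-degree rule, whose cover time is $O(n^2)$ [4]. Ito, Koutra and Wiens [3] replace walks by depth-first searches, which again requires addressing specific neighbors. Theorem 5 gives $O(n^{3/2}\sqrt{\log n})$ steps on every graph without this ability.

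### 2.2 Steered random walks

Several models give a controller partial influence over a random walk. It may occasionally choose the next node [6, 7], or always choose between two random neighbors [8]. Walks with a back button [9] keep an unbounded stack, while our agent can undo only one step. Walks with a fixed preference for unvisited edges are studied in [10]. We are not aware of earlier bounds for a controller that adaptively combines a one-step undo with a choice between explored and unexplored neighbors.

### 2.3 Exploration with traces

The use of evaporating traces for covering a graph goes back to Wagner, Lindenbaum and Bruckstein [11]. Always taking the least recently used directed edge covers a graph in $O(|E|\cdot\mathrm{diam})$ steps [12], but the same rule on undirected edges can take exponential time [13]. Our bound uses traces on nodes and is independent of $|E|$. Agents that select neighbors by rewritable colors [14] are closer to the attention model.

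We borrow the iterative deepening schedule from [1, 15]. Our analysis of long hops in Appendix B.1 adapts the packing argument for the nearest-neighbor heuristic [16].

## 3 Simplified AgentNet model

A single agent starts at a node $v$ of a connected simple graph. Node features come from a finite set, and degrees are at most $\Delta\ge2$. A node is *explored* once the agent has stood on it.

Fix a decay factor $\gamma\in(0,1]$. The *mark* of a node $w$ is $x(w)=\gamma^{s}$ if $w$ was last visited $s$ steps ago, and $x(w)=0$ if $w$ is unexplored. Marks are *fading* if $\gamma<1$ and *permanent* if $\gamma=1$.

In every step, the agent computes four numbers $g_p,g_c,g_e,g_u$ from its embedding. The current node and each of its neighbors receive the logit
$$
z(w)=g_p\,\mathbb 1[w\text{ is the previous node}]+g_c\,\mathbb 1[w\text{ is the current node}]+g_e\,x(w)+g_u\,(1-x(w)),
$$
and the next node is drawn from the softmax of these logits. This is the rule of [1, Appendix C.2], where $\gamma=0.9$.

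As in [1], we study what the architecture can express, so the update functions and the map from the agent embedding to the four numbers are arbitrary. With the injective update functions of [1, Appendix A.1], the agent names each node by the time of its first visit. On each arrival it learns the node's name, feature and degree, and the names of its explored neighbors. It therefore always knows the subgraph induced by the explored nodes.

The agent *identifies* $N^r(v)$ if its final embedding is the isomorphism class of this induced subgraph, including the root and the features. As in [1], *with high probability* (w.h.p.) means with any prescribed constant probability below 1.

Our strategies use five moves.

- **Back:** go to the previous node.
- **Any:** go to a uniformly random neighbor.
- **Fresh:** go to a uniformly random unexplored neighbor.
- **Old:** go to the least recently visited neighbor. If there are unexplored neighbors, this is the same as Fresh.
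- **Recent:** go to the most recently visited neighbor other than the previous node.

**Lemma 1.** *Let $\varepsilon>0$. Consider a strategy that makes at most $\ell$ of these moves, each chosen from the agent's knowledge, and that uses Old and Recent only if $\gamma<1$. Some Simplified AgentNet follows this strategy with probability at least $1-\varepsilon$.*

For $\gamma=0.9$, the required logits are exponential in $\ell$. For $\gamma=1-1/\ell$, logits of size $O(\ell\log(\Delta\ell/\varepsilon))$ suffice.

## 4 Theoretical analysis

We first consider fading marks and then permanent marks. The proofs are in Appendices A and B.

### 4.1 Fading marks

Without attention, a depth-first search has two difficulties: finding the next child and finding the parent. Both can be solved in a breadth-first tree. If the last visits occurred in postorder, then the next child is the oldest neighbor. If the agent briefly touches the parent before each descent, then on its return the parent is the second most recent neighbor. A traversal of this kind leaves the last visits in postorder again, so it can be repeated.

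**Lemma 2.** *With fading marks, the moves Back, Old and Recent suffice to visit every node of $N^r(v)$, and no other node, in at most $4\sum_{i=1}^r(|N^i(v)|-1)$ steps.*

This recovers the main guarantee of [1] without attention.

**Theorem 3.** *For every $\gamma<1$, a Simplified AgentNet can identify $N^r(v)$ w.h.p. in at most $4r|N^r(v)|$ steps.*

In particular, within this many steps it can count any subgraph of radius $r$ around $v$. The repeatable traversal also numbers the nodes, so they do not have to store their names.

**Corollary 4.** *With fading marks, $N^r(v)$ can be identified w.h.p. in $O(|N^r(v)|^2)$ steps with node embeddings that hold only three bits besides the input feature.*

The marks $x(w)$ belong to the transition rule and are not counted among these bits.

### 4.2 Permanent marks

With permanent marks, the agent can reach a specific explored neighbor by sampling neighbors and undoing each failure. Depth-first search then takes $O(n\Delta)$ expected steps.

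To do better, we backtrack only from nodes of degree at most a threshold $D$, at total cost $O(nD)$. Nodes of larger degree are left unfinished. Their neighborhoods overlap so much that, on average, the next unfinished node can be found in $O((\Delta\log\Delta)/D)$ steps.

**Theorem 5.** *For every $\gamma\in(0,1]$, the moves Back, Any and Fresh suffice to visit all nodes of a connected $n$-node graph in*
$$
O\big(n\sqrt{\Delta\log\Delta}+n\log n\big)
$$
*expected steps. Hence a Simplified AgentNet can identify the graph w.h.p. in this many steps.*

With permanent marks the first term is necessary, including its logarithmic factor.

**Theorem 6.** *There are constants $c>0$ and $\Delta_0$ such that, for all $n\ge\Delta\ge\Delta_0$, some connected graph with at most $n$ nodes and maximum degree at most $\Delta$ has the following properties. For every starting node and every Simplified AgentNet with permanent marks that runs for at most $cn\sqrt{\Delta\log\Delta}$ steps:*

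1. *the agent visits all nodes with probability at most $1/4$, even if it knows the graph and its own position;*
2. *for some assignment of binary node features, the agent identifies the graph with probability at most $5/8$.*

The two bounds match whenever $\Delta\ge\log^2 n$. Together with Theorem 3, the construction separates the two descriptions of Simplified AgentNet.

**Corollary 7.** *For infinitely many $n$, there is an $n$-node graph of diameter 7 whose identification under unknown binary features takes at most $28n$ steps with fading marks, but $\Theta(n^{3/2}\sqrt{\log n})$ steps with permanent marks.*

## 5 Conclusion

The neighborhood identification guarantee of AgentNet does not need attention, provided that marks fade. With permanent marks, removing attention costs a factor $\Theta(\sqrt{\Delta\log\Delta})$ on whole graphs with $\Delta\ge\log^2 n$.

Two gaps remain. We do not know whether fading marks allow a near-linear number of steps when both the diameter and the degrees are large. We also do not know whether the term $n\log n$ in Theorem 5 can be removed. Our results concern expressiveness, and we make no claim that training finds these strategies.

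## A Proofs for Sections 3 and 4.1

### A.1 Implementing the moves

*Proof of Lemma 1.* Let $\eta=(1-\gamma)\gamma^\ell$ if $\gamma<1$, and $\eta=1$ otherwise. During the first $\ell$ steps, any two different mark values differ by at least $\eta$. If $\gamma<1$, distinct explored nodes have different marks.

Put $\beta=\eta^{-1}\ln(\Delta\ell/\varepsilon)$ and choose the four numbers as follows.

| Move | $(g_p,g_c,g_e,g_u)$ |
|---|---|
| Back | $(\beta,0,0,0)$ |
| Any | $(0,-\beta,0,0)$ |
| Fresh, Old | $(0,0,0,\beta)$ |
| Recent | $(-2\beta,-2\beta,\beta,0)$ |

Whenever the move is defined, its permitted destinations have equal logits. These exceed the logits of the at most $\Delta$ other candidates by at least $\beta\eta$. A step therefore goes wrong with probability at most $\Delta e^{-\beta\eta}=\varepsilon/\ell$, and otherwise it has the intended distribution. A union bound finishes the proof. ∎

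### A.2 A repeatable traversal

Let $T$ be an ordered breadth-first tree rooted at $v$, so that depth in $T$ equals distance from $v$. We will repeatedly use the following observation:

$(\ast)$ If $c$ is a child of $u$, then $c$ is the only neighbor of $u$ in the subtree of $c$.

Indeed, every other node of that subtree is at least two levels below $u$.

The procedure $\mathrm{Tour}(u)$ starts at $u$. If $u\ne v$, the agent has just arrived from the parent of $u$.

1. For each child $c$ of $u$, in order:
   - if $u\neq v$ and $c$ is not the first child, move Recent and then Back;
   - move Old, and run $\mathrm{Tour}(c)$.
2. If $u\ne v$, move Back if $u$ has no children, and Recent otherwise.

The intention is that Old leads to $c$ and that Recent leads to the parent of $u$.

Say that *state $i$* holds if:

- the agent is at $v$, and exactly the nodes of $N^i(v)$ are explored;
- the agent knows an ordered breadth-first tree $T_i$ spanning $N^i(v)$;
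- the last visits to these nodes occurred in the postorder of $T_i$.

**Lemma 8.** *In state $i$, running $\mathrm{Tour}(v)$ on $T_i$ makes all moves as intended and restores state $i$. Alternatively, the agent can reach state $i+1$ by running $\mathrm{Tour}(v)$ while treating the unexplored neighbors of each node of depth $i$ as its children. In both cases it takes at most four steps per non-root node.*

*Proof.* We argue by induction over the moves, assuming that all earlier moves went as intended. In particular, each completed call $\mathrm{Tour}(c)$ has visited only the subtree of $c$ and the parent of $c$.

*Recent.* This move is made at a node $u\ne v$, directly after returning from a child $c$. Let $p$ be the parent of $u$. The descent to $c$ was made along $p,u,c$: either $u$ had just been entered from $p$, or the agent had just moved Recent and Back. Since that visit to $p$, the agent has visited only $u$ and the subtree of $c$. By $(\ast)$, the two most recently visited neighbors of $u$ are $c$ and $p$. As $c$ is the previous node, Recent leads to $p$.

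*Back.* This move always directly follows a step from its intended destination.

*Old at depth less than $i$.* Suppose the agent is at $u$ and the next child is $c$. All neighbors of $u$ belong to $T_i$. The nodes before $c$ in preorder have been visited in the current tour, whereas $c$ and the nodes after it have not. So the former are more recent than $c$.

A node after $c$ in preorder is either a proper descendant of $c$ or also comes after $c$ in postorder. In the first case it is not adjacent to $u$, by $(\ast)$. In the second case it is more recent than $c$, by state $i$. Hence Old leads to $c$.

*Old at depth $i$.* This move occurs only when the tree is being extended. As long as $u$ has an unexplored neighbor, Old leads to one, and we declare it the next child of $u$. Its distance from $v$ is $i+1$. Every node at that distance is found in this way, so the resulting tree $T_{i+1}$ is a breadth-first tree spanning $N^{i+1}(v)$.

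Finally, a node is never visited after its own call has finished, and it is visited after the calls of all its children. The last visits therefore occur in postorder. Each non-root node accounts for at most two steps before the descent to it, the descent itself, and one step to leave it. ∎

*Proof of Lemma 2.* State 0 holds initially. Apply the second part of Lemma 8 a total of $r$ times. ∎

### A.3 Identifying neighborhoods

*Proof of Theorem 3.* After the walk of Lemma 2, the explored nodes are exactly those of $N^r(v)$. The agent knows the subgraph they induce, with its features and root, and maps it to its isomorphism class. Lemma 1 turns the walk into a Simplified AgentNet. ∎

*Proof of Corollary 4.* Each node holds one writable bit, initially 0. The neighborhood aggregation writes two further bits, which record whether some neighbor has writable bit 0 and whether some neighbor has writable bit 1. Let $n=|N^r(v)|$.

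In the first phase, the agent writes 1 on every node it visits. It can then tell whether the current node has an unexplored neighbor, which is all that Lemma 8 requires besides the tree in its memory. It builds the tree in at most $n$ tours, stopping early if a tour finds no new node. One more tour records the features and resets all writable bits to 0.

Let $y_1=v,y_2,\dots,y_n$ be the preorder of the tree. The neighbors of $v$ are its children. For each $j=2,\dots,n$, the agent makes one tour in which it clears the bit of $y_{j-1}$ and sets the bit of $y_j$. On first reaching $y_{j'}$ with $j'>j$, it learns whether $y_{j'}$ is adjacent to $y_j$. This determines all edges in $O(n)$ tours of at most $4n$ steps each. Now apply Lemma 1. ∎

## B Proofs for Section 4.2

### B.1 Upper bound

An explored node is *closed* if all its neighbors are explored, and *open* otherwise. The agent knows which nodes are open. Put $D=\sqrt{\Delta\ln\Delta}$. A node is *heavy* if its degree exceeds $D$, and *light* otherwise.

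From a closed node $u$, the agent can *sample* a node of any nonempty set $S$ of neighbors of $u$. It moves Any, and if the result is outside $S$, it moves Back and tries again. This takes at most $2\deg(u)/|S|$ expected steps and explores no new node.

**Closing a node.** The procedure $\mathrm{Close}(u)$ repeats the following as long as $u$ has an unexplored neighbor. Move Fresh to a node $y$. If $y$ is heavy, move Back. If $y$ is light, run $\mathrm{Close}(y)$ and then return to $u$ by sampling from $\{u\}$.

Each node is discovered once, so all calls together take $O(nD)$ expected steps.

**The strategy.** The agent first runs $\mathrm{Close}(u_0)$ with $u_0=v$. While an open node exists, it makes a *hop* from $u_i$ to some open node $u_{i+1}$ and runs $\mathrm{Close}(u_{i+1})$. Hops explore no new nodes. When no open node remains, connectivity implies that all nodes are explored.

During a hop, all open nodes are heavy. Thus $u_1,u_2,\dots$ are distinct heavy nodes, and there are at most $n$ hops. We also note that

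$(\ast\ast)$ if $j>i$, then $u_j$ has an unexplored neighbor during hop $i$.

This holds because $u_j$ is still open at the end of hop $j-1$.

For $a\in\{1,\dots,\Delta\}$, call a node *$a$-good* if it is open or has at least $a$ open neighbors. For $i\ge1$, let $a_i$ be the largest $a$ such that at least half of the neighbors of $u_i$ are $a$-good during hop $i$. If there is no such $a$, let $a_i=0$.

- If $i\ge1$ and $a_i\ge1$, the hop is *short*. The agent samples an $a_i$-good neighbor. If that neighbor is closed, the agent samples one of its open neighbors. The expected cost is at most $4+2\Delta/a_i$.
- Otherwise the hop is *long*. Give each edge $yz$ the length $\deg(y)+\deg(z)$. Let $\tau_i$ be the resulting distance from $u_i$ to the nearest node that is open or unexplored. On a shortest path to that node, all earlier nodes are closed, so the last node is open and the agent knows the path. It follows the path by sampling, at expected cost at most $2\tau_i$.

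**Lemma 9.** *For each $a\in\{1,\dots,\Delta\}$, at most $2na/D$ hops $i\ge1$ have $a_i<a$.*

*Proof.* At such a hop, more than $D/2$ neighbors of $u_i$ are not $a$-good. Charge each of them once.

Fix a node $z$, and let $i$ be the first hop that charges it. At that time $z$ is closed and has fewer than $a$ open neighbors. If a later hop $j$ charges $z$, then $u_j$ is a neighbor of $z$. So $u_j$ is already explored during hop $i$, and it is open by $(\ast\ast)$. There are at most $a-1$ such nodes. Hence $z$ is charged at most $a$ times, and the total charge is at most $na$. ∎

**Lemma 10.** *We have $\tau_i\le6n$ for every long hop. For every $\tau\ge16\Delta$, at most $48n/\tau$ long hops have $\tau_i\ge\tau$.*

*Proof.* Let $P$ be a path with the fewest edges between its endpoints, and let $N(P)$ be the set of nodes adjacent to some node of $P$. Each node is adjacent to at most three nodes of $P$. Therefore
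$$
\operatorname{length}(P)\le2\sum_{y\in P}\deg(y)\le6|N(P)|. \tag{1}
$$
This gives $\tau_i\le6n$.

Now suppose $\tau_i\ge\tau$. Take a path with the fewest edges from $u_i$ to $u_{i+1}$, and let $P_i$ be its longest prefix within weighted distance $\tau/4$ of $u_i$. Edges have length at most $2\Delta\le\tau/8$. Hence $P_i$ has length at least $\tau/8$, and (1) gives $|N(P_i)|\ge\tau/48$. Moreover, $N(P_i)$ lies within distance $3\tau/8$ of $u_i$.

For two such hops $i<j$, property $(\ast\ast)$ shows that $u_j$ has distance at least $\tau_i\ge\tau$ from $u_i$. The sets $N(P_i)$ are therefore pairwise disjoint. ∎

*Proof of Theorem 5.* Both lemmas hold for every outcome of the random choices. For a short hop, write
$$
\frac1{a_i}=\frac1\Delta+\sum_{a=a_i+1}^{\Delta}\frac1{a(a-1)}.
$$
By Lemma 9,
$$
\sum_{i\text{ short}}\frac1{a_i}\le\frac n\Delta+\frac{2n}{D}\sum_{a=2}^{\Delta}\frac1{a-1}.
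$$
The short hops therefore cost $O(n+n\Delta\log\Delta/D)$ in expectation.

Hop 0 costs $O(n)$. By Lemma 9 with $a=1$, there are at most $2n/D$ other long hops. Those with $\tau_i<16\Delta$ cost $O(n\Delta/D)$ in total. Split the rest into $O(\log n)$ ranges $\tau\le\tau_i<2\tau$. By Lemma 10, each range costs $O(n)$.

Adding the cost of closing nodes, the expected total is
$$
O\Big(nD+\frac{n\Delta\log\Delta}{D}+n\log n\Big)=O\big(n\sqrt{\Delta\log\Delta}+n\log n\big).
$$
Markov's inequality and Lemma 1 give the statement about Simplified AgentNet. ∎

### B.2 Lower bound

With permanent marks, the logits are constant on each of four classes of candidates. Any transition can therefore be generated in two stages. The agent first selects a nonempty class, and then moves to a uniformly random member of it. The classes are:

- **Stay:** the current node;
- **Back:** the previous node, if it differs from the current node;
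- **Seen:** the explored neighbors other than the previous node;
- **Fresh:** the unexplored neighbors.

We allow the selection to depend arbitrarily on the graph, the entire history and private randomness.

**Construction.** In this section $D$ is a large integer. Put $k=\lceil D/\ln D\rceil$ and $m=kD$.

- A *gadget* is a path on six nodes. Its two middle nodes are *centers*, their outer neighbors are *tails*, and the last two nodes are *ends*.
- A *group* consists of $D$ gadgets and $D$ further nodes called *hubs*. Every center of the group is joined to every hub of the group.
- A *module* consists of $k$ groups, whose $m$ hubs form a clique.

We arrange modules in a chain, joining consecutive modules by one edge between hubs. A module has $7m$ nodes, and all degrees are at most $m+2D+1\le7m$.

Choose the largest $D$ with $7m\le\Delta$, and use $\lfloor n/(7m)\rfloor$ modules. Then $D=\Theta(\sqrt{\Delta\log\Delta})$, and the number $\Gamma$ of groups satisfies $7D\Gamma\ge n/2$. Put
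$$
\ell=\lfloor10^{-4}\,\Gamma D^2\rfloor=\Omega\big(n\sqrt{\Delta\log\Delta}\big).
$$
If the agent starts inside a gadget, call it the *starting gadget*. We will show that, with probability at least $3/4$, some tail outside the starting gadget is unexplored after $\ell$ steps. Below, $o(1)$ refers to $D\to\infty$ and is uniform over strategies and $n$.

**Trapped gadgets.** A gadget other than the starting gadget is *trapped* if both centers are already explored when its first tail is explored. It *escapes* if only one center is explored at that time. We count the starting gadget as escaped.

**Lemma 11.** *In any fixed group, more than $2D/3$ gadgets escape with probability $o(1)$.*

*Proof.* Outside the starting gadget, a tail can be discovered only by a Fresh move from its center. Consider the first Fresh move from a center to another node of the same gadget. If the other center is already explored, the gadget cannot escape. Otherwise, given the past and given that the move lands in the gadget, it reaches the tail and the other center with equal probability. The gadget escapes only in the first case.

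Each gadget thus involves at most one coin toss, which is fair given the past. The number of escapes is stochastically dominated by $1+\operatorname{Bin}(D,1/2)$. ∎

**Lucky moves.** A group is *ripe* once at least $D/2$ of its hubs are explored. A move is *lucky* if it is one of the following:

- a Fresh move from a center to its tail, in a group that is not ripe;
- a Seen move from a center to the other center of its gadget, in a ripe group.

In both cases the destination is one of at least $D/2$ equally likely candidates. So each step is lucky with conditional probability at most $2/D$.

**Abandoned gadgets.** A trapped gadget with exactly one explored tail is *abandoned* the first time that the agent stands on a hub and selects a class other than Back. The gadget is then *waiting* until the agent next stands on one of its nodes.

Only a Seen move from a hub of its group can end the waiting. Indeed, the gadget can be entered only through its centers. Fresh cannot reach them, since both are explored. Back cannot reach them either, since the move selected at abandonment is not Back and the previous node lies outside the gadget afterwards.

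**Lemma 12.** *Suppose that both tails of a trapped gadget get explored and that no lucky move occurs in it. Then the gadget is abandoned at a time when its group is ripe.*

*Proof.* Since no lucky move occurs, the group is ripe when the first tail is explored. Let $y$ be the center adjacent to this tail, and let $y'$ be the other center. The agent must later arrive at $y'$ in order to discover the second tail. Consider the first such arrival.

It is not a Fresh move, because $y'$ is explored. It is not a Back move, because $y'$ has not been visited since the step from $y$ to its tail. So it is a Seen move. It does not start at $y$, since it would then be lucky. Hence it starts at a hub, and the gadget is abandoned when this move is selected, if not earlier. ∎

**Collecting waiting gadgets.** A module is *warm* once at least $m/4$ of its hubs are explored. For a fixed group, we count only the abandonments that occur while its module is warm. A *draw* is a Seen move from one of its hubs while its module is warm.

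A draw has at least $m/4-2\ge m/5$ candidates. It therefore enters any given gadget with probability at most $p=10/m$.

Put $K=\lfloor D^2/40\rfloor$. Call the group *cheap* if, at some time, at least $D/4$ of its gadgets have been abandoned, none of these is waiting, and at most $K$ draws have been made.

**Lemma 13.** *Any fixed group is cheap with probability at most $e^{-\sqrt D/4}$.*

*Proof.* For $0\le j\le K$, let $q_j=(1-p)^{K-j}$. Since $m\ge D^2/\ln D$, we have $pK\le(\ln D)/4$, and hence $q_0\ge e^{-2pK}\ge D^{-1/2}$.

Let $j$ be the number of draws so far, $A$ the number of counted abandonments, and $w$ the number of these gadgets that are waiting. With the convention $0^0=1$, define
$$
X=\frac{(1-q_j)^w}{(1-q_0)^A},
$$
and stop the process just before draw $K+1$. Initially $X=1$. We claim that $X$ is a supermartingale when the selection of a class and the resulting move are treated as separate events.

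An abandonment multiplies $X$ by $(1-q_j)/(1-q_0)\le1$. A draw increases $j$ by one, and it decreases $w$ by one with probability at most $wp$. Put $f=1-q_{j+1}$, so that $1-q_j=f+p(1-f)$. For $w\ge1$, the expected numerator after the draw is at most
$$
f^w+wp\,f^{w-1}(1-f)\le\big(f+p(1-f)\big)^w=(1-q_j)^w.
$$
For $w=0$ the numerator does not change. No other event changes $X$, which proves the claim.

If the group is cheap, then $X$ reaches $(1-q_0)^{-D/4}\ge e^{\sqrt D/4}$. The maximal inequality for nonnegative supermartingales gives the bound. ∎

*Proof of Theorem 6.* By Markov's inequality and Lemmas 11 and 13, the following three statements hold simultaneously with probability at least $19/20-o(1)\ge3/4$:

- at most $40\ell/D$ of the first $\ell$ moves are lucky;
- at most $\Gamma/20$ groups have more than $2D/3$ escaped gadgets;
- at most $\Gamma/20$ groups are cheap.

The first statement implies that at most $480\ell/D^2\le\Gamma/20$ groups contain more than $D/12$ of these lucky moves.

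Call a group *early* if it becomes ripe while its module is not warm. Fewer than $k/2$ groups of a module are early, since $k/2$ ripe groups already contain $m/4$ explored hubs.

Assume the three statements, and suppose that all tails outside the starting gadget are explored within $\ell$ steps. At least $\Gamma/2-3\Gamma/20>\Gamma/3$ groups are neither early nor cheap, have at least $D/3$ trapped gadgets, and contain at most $D/12$ lucky moves.

Consider such a group. By Lemma 12, at least $D/3-D/12=D/4$ of its gadgets are abandoned while it is ripe. Since the group is not early, its module is warm at these times, so these abandonments are counted. No gadget is waiting at step $\ell$, because all second tails have been explored. Since the group is not cheap, it has made at least $K+1>D^2/40$ draws.

Draws of different groups are different steps. The agent has therefore made more than $\Gamma D^2/120>\ell$ steps, a contradiction. This proves that, with probability at least $3/4$, some tail outside the starting gadget remains unexplored. Part 1 follows.

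For part 2, give each end an independent uniformly random bit as its feature, and give all other nodes feature 0. Embeddings are updated only at visited nodes, using their neighbors. So if a tail outside the starting gadget is unexplored, the bit on its end is independent of everything the agent has observed.

The isomorphism class determines the number of nodes with feature 1. Given such an unexplored tail, the agent is therefore correct with probability at most $1/2$. Its overall success probability is at most $\frac14+\frac34\cdot\frac12=\frac58$, and the same bound holds for some fixed assignment of features. ∎

*Proof of Corollary 7.* Take a single module, with $n=7m$ and $\Delta=n$. Its diameter is 7, attained by two ends in different groups. Theorem 3 with $r=7$ gives the bound for fading marks. The proof of Theorem 6 gives the lower bound for permanent marks, and Theorem 5 matches it. ∎
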